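\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\oA}{\bar{A}}
\newcommand{\Bst}{\widehat{B}_{\mathrm{st}}}
\newcommand{\sig}{\sigma_{\min,\mathrm{in}}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\zt}{\zeta^{(t)}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Error Bound for the Robust and Adaptive Spectral Method in Contaminated Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

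\begin{document}
\maketitle

\begin{abstract}
Multi-task learning (MTL) can pool regression tasks through a common low-dimensional subspace, but contaminated tasks distort the estimate of that subspace. Huang, Feng and Ying proposed a robust and adaptive spectral method (RAS) and gave a per-task error bound that allows any contamination proportion below one. This paper derives that bound from two short deterministic lemmas and textbook sub-Gaussian concentration. The first lemma obtains the multi-task and single-task guarantees from the same inequality. The second is a leave-one-out comparison that needs no spectral gap. It accounts for the dependence between the learned subspace and the noise of each task, which the original argument leaves untreated. The rates and probabilities are unchanged, and two signal-strength hypotheses are dropped. We also make explicit two conventions on which the original statement relies, and show that it fails without either one.
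\end{abstract}

\section{Introduction}

When the coefficient vectors of many regression tasks lie near one $r$-dimensional subspace of $\R^p$, multi-task learning (MTL) can estimate the subspace jointly and then fit $r$ parameters per task in place of $p$ \citep{du2021,tripuraneni2021}. Contaminated tasks threaten this gain, since a few of them can dominate the leading singular directions of the estimated coefficients.

The robust and adaptive spectral method (RAS) of \citet{hfy}, hereafter HFY, keeps every singular direction above the noise level, including those created by outliers. Each task is fitted in the resulting subspace and then refitted with a penalty centered at the first fit. The main theorem of HFY, their Theorem~9, bounds the error of every inlier task by the minimum of a multi-task rate and the single-task rate.

Their proof has four stages. It controls the selected rank through an effective signal rank, bounds the subspace error, and expands the normal equations of the restricted fit. It then splits the tasks into two regimes and applies a lemma on the penalized fit quoted from \citet[Lemma~38]{tgf}. One point is left open. In their Appendix~A.4 the projection of a task's noise on the learned subspace is bounded as in ordinary regression, although the subspace is computed from that same noise.

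In this paper, we give a shorter proof that also covers this point. The effective rank, the explicit formula for the restricted fit, the two regimes of tasks and the quoted lemma are all dispensed with. Let $P$ project on the learned subspace, and consider a task with coefficient $\beta$, score $g$ and least-squares error $e$. The multi-task rate comes from the chain
\begin{equation}\label{eq:chain}
\nm{\hb-\beta}\ \lesssim\ \nm{Pg}+\nm{(I-P)\beta}\ \le\ \nm{Qg}+\nm{Qe}+\nm{K\beta}+\nm{(I-P)\beta}.
\end{equation}
Each inequality is deterministic and takes a few lines. Here $Q$ is a low-rank projector that does not depend on the task's noise, so the first two terms on the right are ordinary sub-Gaussian norms. The matrix $K$ is a rescaled truncated inverse, and one estimate bounds both of the last two terms.

\subsection{Related Literature}

The model of similar representations with outlier tasks is due to \citet{tgf}, whose spectral method is the predecessor of RAS. The use of an unsquared norm penalty to get the better of two rates appears there and in \citet{duan2023}. Our treatment of this penalty is the basic inequality familiar from the lasso \citep{buhlmann2011}. Recent work on contaminated MTL \citep{kim2026,tian2026} concerns other estimators and other notions of similarity. We know of no proof of the RAS bound other than that of HFY.

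Deleting the noise of one column and closing the estimate by a self-bounding step is the established leave-one-out method \citep{abbe2020,chen2021}. The results closest to our Lemma~\ref{lem:loo} are those of \citet{zhang2022} and \citet{tong2023}. Both control the projection of a column's own noise on an empirical singular subspace, and both assume a spectral gap. No gap is available here, because outliers can place singular values next to the threshold.

We avoid the gap by comparing subspaces cut at two different levels. This device goes back to \citet{davis1970}, and our computation adapts the proof of the gap-free Wedin theorem in \citet[Lemma~B.3]{allenzhu2016} to a change in one column. \citet{huanggu2026} combine a lower cutoff with leave-one-out analysis for soft singular value thresholding. Two further ingredients come from HFY and are proved again here. Inequality \eqref{eq:MA} with $M=I-P$ condenses the argument for their Proposition~7, and our rank count follows their Lemma~6.

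\subsection{Notations and Organization}

We write $\nm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\nm{\cdot}_{\mathrm F}$ for the Frobenius norm, and $\nm{\cdot}_{\psi_2}$ for the sub-Gaussian norm. The $j$-th largest singular value is $\sigma_j(\cdot)$. Projectors are orthogonal, $[T]=\{1,\dots,T\}$, and $a\wedge b=\min\{a,b\}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants in the hypotheses.

Section~\ref{sec:setup} recalls the model and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} closes with a discussion. The proofs are in Appendix~\ref{app:proofs}, and the concentration facts they use are in Appendix~\ref{app:supp}.

\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{Problem Setup}

There are $T$ tasks, and task $t$ has a design $X^{(t)}\in\R^{n\times p}$ and responses $Y^{(t)}\in\R^n$. An unknown nonempty set $S\subseteq[T]$ indexes the inliers, and $\varepsilon=|S^c|/T$. The outlier data have an arbitrary joint law. The inlier data sets are independent of one another and of the outlier data. For $t\in S$,
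\begin{equation}\label{eq:model}
Y^{(t)}=X^{(t)}\beta^{(t)*}+\epsilon^{(t)},
\end{equation}
where $\epsilon^{(t)}$ is independent of $X^{(t)}$ and has i.i.d.\ mean-zero entries of bounded sub-Gaussian norm.

The inlier coefficients have the form $\beta^{(t)*}=A^{(t)*}\theta^{(t)*}$, where $A^{(t)*}\in\R^{p\times r}$ has orthonormal columns. There are $h\in[0,1]$ and a central representation $\oA\in\R^{p\times r}$, also with orthonormal columns, such that
\[
\nm{A^{(t)*}(A^{(t)*})^\top-\oA\oA^\top}\le h\qquad\text{for all }t\in S.
\]
Put $\zt=\nm{\beta^{(t)*}}$, $\bar\zeta^2=|S|^{-1}\sum_{t\in S}(\zt)^2$ and $B_S^*=[\beta^{(t)*}]_{t\in S}$.

\begin{assumption}\label{as:design}
For $t\in S$, the rows of $X^{(t)}$ are i.i.d., with mean zero and bounded sub-Gaussian norm. Their covariance satisfies $c_{\min}I\preceq\Sigma^{(t)}\preceq c_{\max}I$ for constants $0<c_{\min}\le c_{\max}$.
\end{assumption}

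\begin{assumption}\label{as:div}
$\sigma_r(B_S^*/\sqrt{|S|})\ge\sig>0$. In particular, $r\le p\wedge|S|$.
\end{assumption}

\begin{assumption}\label{as:n}
$n\ge C_n(p+\log T)$ for a sufficiently large constant $C_n$.
\end{assumption}

\begin{remark}\label{rem:conventions}
This is the setting of HFY with two conventions made explicit. First, they specify the laws of the tasks separately and leave the independence stated above implicit. Second, they write Assumption~\ref{as:div} for $\Theta_S^*=[\theta^{(t)*}]_{t\in S}$, which depends on the basis chosen for each task. Their proof (Appendix~A.3) reads these coordinates in the central basis, so that $\oA\oA^\top B_S^*=\oA\Theta_S^*$. Then $\sigma_r(B_S^*)\ge\sigma_r(\Theta_S^*)$, and their condition implies ours. Proposition~\ref{prop:examples} shows that the theorem is false if the outliers may depend on the inliers, or if the bases may be unrelated.
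\end{remark}

The heterogeneity of the inliers enters through
\[
D=(I-\oA\oA^\top)B_S^*,\qquad \omega=\frac{\sigma_{\max}(D)}{\sqrt r\,\sigma_{\min}(D)}\wedge1 .
\]
Here $\sigma_{\min}$ is the smallest singular value, and $\omega=1$ if it vanishes. When $\rank D\ge r$, one may equally use the smallest nonzero singular value. In both cases $\nm{D}_{\mathrm F}\ge\sqrt r\,\sigma_{\min}(D)$. Column $t$ of $D$ equals $(A^{(t)*}(A^{(t)*})^\top-\oA\oA^\top)\beta^{(t)*}$ and has norm at most $h\zt$. Hence
\begin{equation}\label{eq:D}
\nm{D}\le\omega\nm{D}_{\mathrm F}\le\omega h\bar\zeta\sqrt{|S|}.
\end{equation}

\subsection{The Algorithm: Robust and Adaptive Spectral Method}

Let $f^{(t)}(\beta)=\nm{Y^{(t)}-X^{(t)}\beta}^2/(2n)$. Given a threshold $\tau>0$ and a penalty $\gamma>0$, RAS proceeds as follows.
\begin{description}
\item[Step 1.] Minimize each $f^{(t)}$ over $\R^p$, breaking ties by a fixed rule, and collect the minimizers as the columns of $\Bst\in\R^{p\times T}$.
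\item[Step 2.] Let $P$ project on the span of the left singular vectors of $\Bst/\sqrt T$ whose singular values are at least $\tau$. Let $\tb^{(t)}$ minimize $f^{(t)}$ over the range of $P$.
\item[Step 3.] Return a minimizer $\hb^{(t)}$ of $f^{(t)}(\beta)+\gamma n^{-1/2}\nm{\beta-\tb^{(t)}}$ over $\R^p$.
\end{description}

\section{Theoretical Guarantees}\label{sec:theory}

We begin with the dimension that appears in the bound.

\begin{definition}\label{def:k}
Let $r_{\mathrm{out}}$ be the least rank of a matrix $L$ with $\nm{(\Bst)_{S^c}-L}\le\frac34\sqrt T\tau$, and set
\[
k^\star=\min\{r+r_{\mathrm{out}},\ r+T\varepsilon,\ p,\ T\}.
\]
\end{definition}

HFY take the rank of any $L$ within distance $\frac34\tau$, so our $k^\star$ is never larger than theirs. The first lemma handles both fits of a task, for an arbitrary subspace.

\begin{lemma}\label{lem:fit}
Suppose $f(\beta+v)=f(\beta)-g^\top v+\frac12v^\top Hv$ for all $v\in\R^p$, where $c_1I\preceq H\preceq c_2I$ and $c_1>0$. Let $\tb$ minimize $f$ over the range of a projector $P$. Let $\hb$ minimize $f(\cdot)+\mu\nm{\cdot-\tb}$, where $\mu>0$ and $\mu\ge2\nm{g}$. Then
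\[
\nm{\hb-\beta}\le\frac4{c_1}\min\bigl\{\mu,\ \nm{Pg}+c_2\nm{(I-P)\beta}\bigr\}.
\]
\end{lemma}

The second lemma replaces $P$ by a projector computed without the noise of one column. For a matrix $B$ with singular values $\sigma_j$ and left singular vectors $u_j$, and a level $\lambda>0$, put
\begin{equation}\label{eq:PK}
P=\sum_{j:\,\sigma_j\ge\lambda}u_ju_j^\top,\qquad
K=\sum_{j:\,\sigma_j\ge\lambda}\frac{\lambda^2}{\sigma_j^2}\,u_ju_j^\top .
\end{equation}

\begin{lemma}\label{lem:loo}
Let $B$ be obtained from a matrix $B_0$ by changing one column from $\beta$ to $\beta+e$, where $\nm e\le\lambda/8$. Define $P$ and $K$ by \eqref{eq:PK}. Let $Q$ project on the span of the eigenvectors of $B_0B_0^\top$ with eigenvalues above $\frac23\lambda^2$. Then every $g$ with $\nm g\le\lambda/8$ satisfies
\[
\nm{Pg}\le\nm{Qg}+\nm{Qe}+\nm{K\beta}.
\]
\end{lemma}

These are the two inequalities in \eqref{eq:chain}. They yield the main theorem of HFY.

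\begin{theorem}[{\citealp[Theorem~9]{hfy}}]\label{thm:main}
Fix $C_0>0$ and let Assumptions~\ref{as:design}--\ref{as:n} hold. Run RAS with
\[
\tau=C_\tau\left(\sqrt{\frac{p+|S|}{nT}}+h\bar\zeta\sqrt{1-\varepsilon}\;\omega\right),\qquad
\gamma=C_\gamma\sqrt{p+\log T},
\]
where $C_\tau$ and $C_\gamma$ are sufficiently large constants. With probability at least $1-e^{-C_0(r+\log T)}$, all $t\in S$ satisfy
\begin{equation}\label{eq:main}
\begin{split}
\nm{\hb^{(t)}-\beta^{(t)*}}\lesssim\Biggl\{&\sqrt{\frac{k^\star}n}+\sqrt{\frac{\log T}n}+h\zt\\
&+\frac{\zt}{\sig}\left(\frac1{\sqrt{1-\varepsilon}}\sqrt{\frac p{nT}}+\sqrt{\frac1n}+h\bar\zeta\omega\right)\Biggr\}\wedge\sqrt{\frac{p+\log T}n}.
\end{split}
\end{equation}
If the outlier tasks also follow the linear model \eqref{eq:model}, with arbitrary coefficients and designs as in Assumption~\ref{as:design}, then with probability at least $1-e^{-C_0(p+\log T)}$,
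\begin{equation}\label{eq:out}
\max_{t\in S^c}\nm{\hb^{(t)}-\beta^{(t)*}}\lesssim\sqrt{\frac{p+\log T}n}.
\end{equation}
\end{theorem}

The large constant in $\tau$ and the design condition for \eqref{eq:out} are the ones HFY impose in their Proposition~4 and Lemma~15(iii). They assume in addition that
\begin{equation}\label{eq:extra}
\sig>1.25\,\tau\qquad\text{and}\qquad\min_{t\in S}\zt\gtrsim\sqrt{(p+\log T)/n},
\end{equation}
and neither condition is needed here.

The last result justifies the conventions of Remark~\ref{rem:conventions}. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:examples}
Even under \eqref{eq:extra}, the bound \eqref{eq:main} can fail with probability tending to one after either of the following changes:
\begin{enumerate}[(i)]
\item the outlier data are allowed to depend on the inlier data;
\item Assumption~\ref{as:div} is replaced by $\sigma_r(\Theta_S^*/\sqrt{|S|})\ge\sig$, with each basis $A^{(t)*}$ chosen freely within its column space.
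\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof separates the roles of the two tuning parameters. The penalty gives the single-task rate whatever subspace is learned. The threshold keeps the discarded part of each inlier coefficient small. It also lies far enough above the noise that a task cannot pull much of its own noise into the subspace.

Independence of the outliers from the inliers is used only once, to bound $\nm{Qg}+\nm{Qe}$ in \eqref{eq:chain}. By Proposition~\ref{prop:examples}(i), some such step is unavoidable. The multi-task rate of RAS thus holds for outliers with any distribution, but an adversary who sees the inlier data can force a chosen task back to the single-task rate.

\appendix
\numberwithin{equation}{section}

\section{Proof of Results in Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:fit}}

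\begin{proof}
Put $v=\tb-\beta$ and $d=\hb-\beta$. By the definition of $\tb$, we have $PHv=Pg$ and $(I-P)v=-(I-P)\beta$. Therefore
\[
c_1\nm v^2\le v^\top Hv=v^\top Pg-\beta^\top(I-P)Hv\le\nm v\bigl(\nm{Pg}+c_2\nm{(I-P)\beta}\bigr).
\]
Comparing the penalized objective at $\hb$ and at $\beta$, and using the triangle inequality, gives
\[
\frac{c_1}2\nm d^2-\frac\mu2\nm d\le f(\hb)-f(\beta)\le\mu\bigl(\nm v-\nm{d-v}\bigr)\le\mu\min\bigl\{\nm d,\ 2\nm v-\nm d\bigr\}.
\]
The first entry of the minimum gives $\nm d\le3\mu/c_1$, and the second gives $\nm d\le4\nm v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loo}}

\begin{proof}
Rescale so that $\lambda=1$. Put $G=B_0B_0^\top$, $R=I-Q$ and $s=\nm{RP}=\nm{PR}$. Since $Px=PQx+PRx$,
\begin{equation}\label{eq:split}
\nm{Px}\le\nm{Qx}+s/8\qquad\text{whenever }\nm x\le1/8.
\end{equation}
We have $P=BB^\top K$ and $BB^\top=G+e\beta^\top+(\beta+e)e^\top$. Also, $R$ commutes with $G$, and $K=PK=KP$ is symmetric. Thus
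\[
RP=(RG)(RP)K+Re\,(K\beta)^\top+R(\beta+e)\,(KPe)^\top .
\]
Here $\nm K\le1$ and $\nm{RG}\le2/3$. As $\beta$ is a column of $B_0$, we have $\nm{R\beta}\le\nm{RB_0}\le\sqrt{2/3}<7/8$, so $\nm{R(\beta+e)}\le1$. Take norms and apply \eqref{eq:split} to $e$:
\[
s\le\tfrac23s+\nm{K\beta}+\nm{Qe}+\tfrac18s.
\]
Since $1-\frac23-\frac18\ge\frac18$, this gives $s/8\le\nm{K\beta}+\nm{Qe}$. Now apply \eqref{eq:split} to $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $B=\Bst$, $\lambda=\sqrt T\tau$ and $\mu=\gamma/\sqrt n$. Define $P$ and $K$ by \eqref{eq:PK}, so that $P$ is the projector used by RAS. For a task that follows \eqref{eq:model}, write
\[
\beta_t=\beta^{(t)*},\qquad H_t=\tfrac1n(X^{(t)})^\top X^{(t)},\qquad g_t=\tfrac1n(X^{(t)})^\top\epsilon^{(t)},\qquad e_t=H_t^{-1}g_t .
\]
Then $f^{(t)}$ has the form required in Lemma~\ref{lem:fit}, and column $t$ of $B$ is $\beta_t+e_t$. Let $E=[e_t]_{t\in S}$. For $t\in S$, let $B_t$ be $B$ with column $t$ replaced by $\beta_t$, and let $Q_t$ be the projector of Lemma~\ref{lem:loo} for $B_0=B_t$.

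\medskip\noindent\emph{Noise bounds.}
Let $z_j=C_0(j+\log T)+\log(10T)$ for $j\in\{r,p\}$. Apply Lemma~\ref{lem:conc}(i) to $X^{(t)}(\Sigma^{(t)})^{-1/2}$ with $z=z_p$. By Assumptions~\ref{as:design} and~\ref{as:n}, with probability at least $1-2e^{-z_p}$,
\begin{equation}\label{eq:H}
\tfrac14c_{\min}I\preceq H_t\preceq4c_{\max}I.
\end{equation}
Condition on inlier designs that satisfy \eqref{eq:H}. For unit vectors $x$ and $y$, each of $x^\top g_t$, $x^\top e_t$ and $x^\top Ey$ is a linear combination of independent noise variables. The squared coefficients sum to $x^\top H_tx/n$, $x^\top H_t^{-1}x/n$ and $\sum_ty_t^2\,x^\top H_t^{-1}x/n$ respectively, and each sum is $\lesssim1/n$. Lemma~\ref{lem:conc}(ii) and (iii) give
\begin{gather}
\nm{g_t}\lesssim\sqrt{\frac{p+\log T}n},\qquad \nm E\lesssim\sqrt{\frac{p+|S|+\log T}n},\label{eq:gE}\\
\nm{Q_tg_t}+\nm{Q_te_t}\lesssim\sqrt{\frac{\rank Q_t+r+\log T}n},\label{eq:Q}
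\end{gather}
with constants that do not depend on $C_\tau$ or $C_\gamma$. For \eqref{eq:gE}, take $z=z_p$. For \eqref{eq:Q}, condition also on the data of all other tasks, which fixes $Q_t$ and leaves the law of $\epsilon^{(t)}$ unchanged. Then apply the lemma with $z=z_r$ to $U^\top g_t$ and $U^\top e_t$, where the columns of $U$ are an orthonormal basis of the range of $Q_t$.

Over all $t\in S$ we have used at most $5T$ events, each failing with probability at most $2e^{-z_r}$. They hold together with probability at least $1-e^{-C_0(r+\log T)}$, and we prove \eqref{eq:main} on their intersection.

\medskip\noindent\emph{The single-task rate.}
For large $C_\gamma$, \eqref{eq:gE} gives $\mu\ge2\nm{g_t}$. By Lemma~\ref{lem:fit},
\begin{equation}\label{eq:both}
\nm{\hb^{(t)}-\beta_t}\lesssim\sqrt{\frac{p+\log T}n}\wedge\bigl(\nm{Pg_t}+\nm{(I-P)\beta_t}\bigr).
\end{equation}
This used only \eqref{eq:H} and the bound on $g_t$, which concern task $t$ alone and together fail with probability at most $4e^{-z_p}$. The same argument and a union bound over $S^c$ therefore prove \eqref{eq:out}.

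If $\log T>p$, then \eqref{eq:both} already implies \eqref{eq:main}, because the braces there contain $\sqrt{(\log T)/n}$. So assume $\log T\le p$. For large $C_\tau$, \eqref{eq:D} and \eqref{eq:gE} give
\begin{equation}\label{eq:small}
\max\{\nm{g_t},\ \nm E,\ \nm D\}\le\lambda/8 .
\end{equation}

\medskip\noindent\emph{The multi-task rate.}
Since $\nm{e_t}\le\nm E$, Lemma~\ref{lem:loo} applies, and \eqref{eq:both} yields
\begin{equation}\label{eq:four}
\nm{\hb^{(t)}-\beta_t}\lesssim\nm{Q_tg_t}+\nm{Q_te_t}+\nm{K\beta_t}+\nm{(I-P)\beta_t}.
\end{equation}
Put $W=\oA^\top B_S^*$, so that the inlier columns of $B$ form the matrix $\oA W+D+E$.

For the first two terms of \eqref{eq:four}, take $L$ of rank $r_{\mathrm{out}}$ as in Definition~\ref{def:k}. Setting a column of $E$ to zero does not increase its norm. So, with the inlier columns listed first,
\[
\nm{B_t-[\oA W,\ L]}^2\le(\lambda/4)^2+(3\lambda/4)^2<\tfrac23\lambda^2 .
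\]
By Weyl's inequality, $\rank Q_t\le r+r_{\mathrm{out}}\le r+T\varepsilon$. Also $\rank Q_t\le p\wedge T$, so $\rank Q_t\le k^\star$. Since $r\le k^\star$, the right side of \eqref{eq:Q} is $\lesssim\sqrt{(k^\star+\log T)/n}$.

For the last two terms, let $M$ be $K$ or $I-P$. By \eqref{eq:PK}, $\nm M\le1$ and $\nm{MB}\le\lambda$. Put $m=\sqrt{|S|}\,\sig$. Assumption~\ref{as:div} and Weyl's inequality give $m\le\sigma_r(W)+\nm D$. As $W$ has $r$ rows and $\nm{M\oA}\le1$,
\begin{equation}\label{eq:MA}
m\nm{M\oA}\le\nm{M\oA W}+\nm D\le\nm{MB}+\nm E+2\nm D\le2\lambda .
\end{equation}
Hence $\nm{M\beta_t}\le\nm{(I-\oA\oA^\top)\beta_t}+\nm{M\oA}\zt\le(h+2\lambda/m)\zt$.

Substituting both bounds in \eqref{eq:four}, we obtain
\[
\nm{\hb^{(t)}-\beta_t}\lesssim\sqrt{\frac{k^\star+\log T}n}+h\zt+\frac\lambda m\zt,
\qquad
\frac\lambda m=\frac{C_\tau}{\sig}\left(\sqrt{\frac p{n|S|}+\frac1n}+h\bar\zeta\omega\right).
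\]
Since $|S|=(1-\varepsilon)T$, this and \eqref{eq:both} prove \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
We keep the notation of the preceding proof. In both examples the inlier designs and noise are standard Gaussian, $h=0$, $n=p^2$ and $p\to\infty$. Let $v_1,v_2\in\R^p$ be orthonormal. In each case \eqref{eq:extra} holds for large $p$, $k^\star\le2$, and the right side of \eqref{eq:main} is $O(\sqrt{\log p}/p)$. We show that, with probability tending to one, some inlier has error $\gtrsim p^{-1/2}$.

(i) Take $r=1$, $T=p$, $S=[T-1]$ and $\beta_t=v_1$ for all $t\in S$, with $\sig=1$. Give the outlier the data $(X^{(1)},pY^{(1)})$. If $b=v_1+e_1$ is the first column of $B$, then the last column is $pb$. Hence $\nm{(I-P)b}\le\lambda/p\lesssim p^{-3/2}$. On the event \eqref{eq:H}, Lemma~\ref{lem:fit} with $\beta=b$ and $g=0$ gives $\nm{\hb^{(1)}-b}\lesssim p^{-3/2}$. Given the design, $e_1\sim N(0,H_1^{-1}/n)$, so $\nm{e_1}\gtrsim p^{-1/2}$ with probability tending to one. Thus $\nm{\hb^{(1)}-v_1}\gtrsim p^{-1/2}$.

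(ii) Take $r=2$, $T=2p^3$, $S=[T]$, $\beta_1=v_1$, and $\beta_t=v_2$ for $t\ge2$. By choosing $A^{(t)*}$ as $[v_1,v_2]$ or $[v_2,v_1]$, we can make $\theta^{(t)*}$ either coordinate vector of $\R^2$. An even split satisfies the modified assumption with $\sig=1/\sqrt2$.

The bounds \eqref{eq:H}, \eqref{eq:gE} and \eqref{eq:small} do not involve $\sig$ and still hold with probability tending to one. Since $\lambda\gtrsim\sqrt p$, we get $\sigma_2(B)\le1+\lambda/8<\lambda$, so $\rank P\le1$. Then $\nm{Pv_1}^2+\nm{Pv_2}^2\le1$, and $\nm{\tb^{(t)}-\beta_t}\ge1/\sqrt2$ for some $t\in\{1,2\}$. If $\hb^{(t)}=\tb^{(t)}$, we are done. Otherwise the penalty is differentiable at $\hb^{(t)}$, and optimality gives $\nm{H_t(\hb^{(t)}-\beta_t)-g_t}=\mu$. As $\nm{g_t}\le\mu/2$, it follows that $\nm{\hb^{(t)}-\beta_t}\gtrsim\mu\gtrsim p^{-1/2}$.
\end{proof}

\section{Supplementary Lemmas}\label{app:supp}

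\begin{lemma}\label{lem:conc}
There is an absolute constant $C$ such that the following hold for all $z\ge0$.
\begin{enumerate}[(i)]
\item Let $Z\in\R^{n\times p}$, $n\ge p$, have independent, mean-zero, isotropic rows of sub-Gaussian norm at most $\nu$. With probability at least $1-2e^{-z}$, every singular value of $Z$ is within $C\nu^2(\sqrt p+\sqrt z)$ of $\sqrt n$.
\item If $\xi_1,\dots,\xi_N$ are independent and mean-zero with $\nm{\xi_i}_{\psi_2}\le\nu$, then $\nm{\sum_ia_i\xi_i}_{\psi_2}\le C\nu\nm a$ for every $a\in\R^N$.
\item Let a random matrix $Z\in\R^{k\times l}$ satisfy $\nm{x^\top Zy}_{\psi_2}\le\nu$ for all unit vectors $x$ and $y$. With probability at least $1-2e^{-z}$, we have $\nm Z\le C\nu\sqrt{k+l+z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are Theorem~4.6.1 and Proposition~2.6.1 of \citet{vershynin2018}. Part (iii) is the usual net argument. The two unit spheres have $1/4$-nets with at most $9^k$ and $9^l$ points, and $\nm Z$ is at most twice the maximum of $|x^\top Zy|$ over these nets. Each $|x^\top Zy|$ exceeds $\nu\sqrt w$ with probability at most $2e^{-w}$. Take $w=z+(k+l)\log9$ and a union bound.
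\end{proof}

\end{document}
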